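# Efficient Markov Blanket Discovery Under Arbitrary Cancellations in Random Bayesian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov blanket (MB) discovery usually assumes faithfulness, on the grounds that for every graph almost all parameters are faithful. We prove a guarantee with the quantifiers exchanged. Take a random directed acyclic graph on $n$ nodes with edge probability $q$, where $(\ln n)/n\ll q\le(\ln n)^{-4}$, and let an adversary choose the parameters after seeing it. Each conditional distribution must be positive and must couple every two of its own variables, as linear Gaussian, logistic, leaky noisy-OR, and noisy parity models with nonzero effects do. Different conditional distributions may cancel in any way. We give an algorithm, PeelMB, that with high probability over the graph succeeds for all such parameters. Using at most $n^3/6$ correct independence tests, it finds the exact parents, children, and spouses of all but a vanishing fraction of the nodes. For linear Gaussian networks with bounded variances and weights and a minimum edge strength, we obtain a polynomial-time finite-sample version. For fixed $1/2<q<1$, no method has such a guarantee.**

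***Index Terms*—Bayesian network (BN), causal discovery, faithfulness violation, Markov blanket (MB), random graph.**

## I. Introduction

The Markov blanket (MB) of a node in a Bayesian network (BN) is the set of its parents, children, and spouses [2]. Discovery algorithms find it with independence tests (ITs). Their correctness rests on faithfulness, which says that every independence in the distribution is caused by the graph.

The standard defense of faithfulness is that unfaithful parameters have measure zero [3], [4]. This says nothing about systems whose parameters are tuned to cancel. It also says little about finite samples, because nearly unfaithful parameters can have large volume [5]. In their paper on the simultaneous MB (STMB) algorithm, Gao and Ji [1] argued informally that violations should do little harm. They tested this by drawing an Erdős–Rényi graph and producing unfaithful parameters for it, and they asked how the effect of violations can be minimized.

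We study the worst-case form of that experiment, in which the graph is random and the parameters are chosen by an adversary who knows it. We assume that all variables are observed and that each conditional distribution, taken alone, is positive and nondegenerate (Definition 2). For linear Gaussian networks this only means that edge weights are nonzero. Let $q$ be the edge probability. Our results are as follows.

1. Violations can do great harm. For $n^{-1/3}\ll q\le1/2$, a target can be made independent of almost all of its parents and children given the remaining variables (Proposition 1).
2. The harm can be undone. For $(\ln n)/n\ll q\le(\ln n)^{-4}$ and correct ITs, a polynomial-time algorithm recovers the oriented MB of all but $o(n)$ nodes. With high probability over the graph, this holds for all parameters simultaneously (Theorem 1). The degree may be as large as $n/(\ln n)^4$, where almost every pair of nodes is open to cancellation.
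3. For fixed $1/2<q<1$, such recovery is impossible even in linear Gaussian networks (Theorem 2). The upper limit on $q$ is therefore optimal up to a polylogarithmic factor.
4. For linear Gaussian networks with bounded variances and weights, a minimum edge strength suffices for recovery from samples (Theorem 3). No form of strong faithfulness is needed.

## II. Related Work

MB discovery algorithms, from grow–shrink [6] to the topology-based methods [7], [1], identify the graphical MB under faithfulness. Lee *et al.* [8] relax the assumption to allow parity-like relations of bounded order. The measure-zero argument has been extended to a typicality result for nonparametric models [9], again with the graph fixed and the distribution generic.

Structure learning has several substitutes for faithfulness. Triangle-faithfulness [10], the sparsest Markov representation assumption [11], and the collider conditions of Ng *et al.* [12] each exclude some cancellations. Other results compare different nodes through their error variances [13], [14] or entropies [15]. All of these constrain the parameters of several nodes jointly. Our assumption concerns one node at a time.

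Learning a graph by repeatedly removing a sink is an established idea [14], [16], [17]. Squires *et al.* [16] select the sink by the edges that its removal deletes from or adds to the Markov network, and Mokhtarian *et al.* [17] select a removable node by tests inside its MB. Their guarantees use faithfulness, as do recent bounds on the number of ITs [18]. We keep the outer loop and supply a selection rule that cancellations cannot mislead.

For random graphs, earlier work studies the rarity of d-separation [19], the size of equivalence classes [20], and criteria for topological sorting [21]. To our knowledge, no earlier method, efficient or not, has been shown to identify these graphs for all nonzero edge weights. Combining a random instance with an adversary follows the semirandom models of Feige and Kilian [22]. Property (R4) below is a quantitative form of a fact going back to Barak and Erdős [23]. Our finite-sample step uses the CLIME estimator [24], which [14] also combines with sink removal.

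Section III gives the definitions. Section IV presents the algorithm, its analysis, and its limits. Section V treats finite samples, and Section VI concludes.

## III. Background

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$, numbered so that edges point from smaller to larger numbers. The numbering is used only in the analysis and is hidden from the algorithm. Write $\ell=\ln n$.

The *family* $F_i$ consists of $i$ and its parents. The set $D_v=\{i:v\in F_i\}$ consists of $v$ and its children. A BN on $G$ has density $\prod_i p_i$, where the *mechanism* $p_i(x_{F_i})$ is the conditional density of $X_i$ given its parents. The variables may be discrete or continuous.

A set $W$ is *ancestral* if it contains the parents of each of its nodes. Its marginal density is then $\prod_{i\in W}p_i$. A *sink* of $W$ is a node of $W$ with no child in $W$. For distinct $u,v\in W$, let
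$$m_W(u,v)=|D_u\cap D_v\cap W|$$
be the number of families of $W$ containing both nodes.

*Definition 1 (MB and Markov Boundary):* The MB of $v$ is the set of its parents, children, and spouses in $G$. For a positive density, the Markov boundary of $v$ is the set of $u$ such that $X_u$ and $X_v$ are dependent given all other variables.

The two sets agree under faithfulness. Without it, the boundary can be smaller.

*Definition 2 (Interaction Condition):* A positive function *splits at* $\{u,v\}$ if it equals, almost everywhere, a function free of $x_u$ times a function free of $x_v$. A BN satisfies the interaction condition if each $p_i$ is positive and splits at no pair of nodes of $F_i$.

To verify the condition, it suffices to find a nonzero mixed difference or derivative of $\ln p_i$ for each pair. This covers the following mechanisms, which may be mixed in one network when their domains are compatible:

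- linear Gaussian mechanisms with nonzero weights;
- logistic mechanisms with nonzero weights, since $\ln(1+e^x)$ is strictly convex;
- leaky noisy-OR mechanisms with leak and link probabilities in $(0,1)$, since $\ln(1-e^{-x})$ is strictly concave;
- noisy parities $p_i\propto\exp(\beta_i\prod_{j\in F_i}x_j)$ on $\pm1$ variables, with $\beta_i\ne0$.

We describe a *linear Gaussian network* by a matrix $A$ such that $AX$ is standard normal and $A_{ij}\neq0$ exactly when $j\in F_i$. The edge weights are $-A_{ij}/A_{ii}$ and the noise variances are $A_{ii}^{-2}$. For ancestral $W$, the precision matrix $K_W$ of $X_W$ has entries
$$(K_W)_{uv}=\sum_{i\in W}A_{iu}A_{iv}. \tag{1}$$

*Definition 3 (Random DAG):* Let $\Lambda\ge1$. In a $(q,\Lambda)$-random DAG, the edges $j\to i$ with $j<i$ are present independently, with probabilities $q_{ji}\ge q$. Each node belongs to at most $\ell$ pairs with $q_{ji}>\Lambda q$.

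The Erdős–Rényi (ER) DAG is the case $q_{ji}=q$, with the nodes named in a uniformly random way. The definition also allows block models. It further allows any fixed DAG of maximum degree at most $\ell$, consistent with the order, to be planted in the graph.

## IV. MB Discovery Algorithm

### A. Existing Algorithms

Two natural strategies are to return the Markov boundary, or to remove the node with the smallest boundary and recurse. Both can fail badly.

*Proposition 1 (Hidden Blankets):* Let $G$ be an ER DAG with $q\le1/2$, and let $v\le n/2$. Some linear Gaussian network on $G$ gives $v$ the Markov boundary $U=\{u:m_V(u,v)=1\}$. Moreover, $\mathbb E|U|=O(q^{-2})$.

*Proof:* Set $A_{iv}=1$ for $i\in D_v$. For each $u$ with $m_V(u,v)\ge2$, choose nonzero entries $A_{iu}$, $i\in D_u\cap D_v$, that sum to zero. Set the other required entries to one. By (1), the boundary is $U$.

With $r=n-\max(u,v)$, we have
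$$\Pr(u\in U)\le q(1-q^2)^r+rq^2(1-q^2)^{r-1}.$$
The sum over $u>v$ is at most $q^{-1}+q^{-2}$. The sum over $u<v$ is $O(n(q+q^2n)e^{-q^2n/2})=O(q^{-2})$. ■

The node $v$ has about $qn$ parents and children, and with high probability every sink has $\Omega(qn)$ parents. For $q\gg n^{-1/3}$, the boundary of $v$ therefore misses almost all of its neighbors, and it is smaller than the boundary of every sink.

### B. Proposed Improvement

We use only dependences that no choice of parameters can remove.

*Definition 4 (Admissible Graph):* An undirected graph $M$ on an ancestral set $W$ is admissible if it contains every pair with $m_W=1$ and no pair with $m_W=0$. It may be arbitrary on pairs with $m_W\ge2$.

The next proposition is a direct consequence of the factorization.

*Proposition 2 (Dependences That Cannot Cancel):* Assume the interaction condition and let $W$ be ancestral. Join $u,v\in W$ when $X_u$ and $X_v$ are dependent given $X_{W\setminus\{u,v\}}$. The resulting graph is admissible.

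*Proof:* Independence holds exactly when $\prod_{i\in W}p_i$ splits at $\{u,v\}$. If $m_W(u,v)=0$, every factor omits $x_u$ or $x_v$, so the product splits.

Suppose only $F_i$ contains both nodes and the product splits. Divide by the other factors and fix the variables outside $F_i$. This shows that $p_i$ splits, a contradiction. ■

Next we collect the properties of the graph that we need. An *interval* is a set of consecutive nodes. Put $h=\lceil100\ell/q\rceil$. Constants, including those in $O$, $\Omega$, and $\Theta$, depend only on $\Lambda$.

*Proposition 3 (Regularity):* Let $1/n\le q\le\ell^{-4}$. For a constant $C$ and all large $n$, a $(q,\Lambda)$-random DAG has the following properties with probability at least $1-1/n$. They hold for all nodes $u,v,i$ with $u\ne v$ and all intervals $I,J$ of length at least $h$.

- **(R1)** Both $|F_v\cap I|$ and $|D_v\cap I|$ are at most $Cq|I|$. If $v\ge\max I$, then $|F_v\cap I|\ge q|I|/2$. If $v\le\min I$, then $|D_v\cap I|\ge q|I|/2$.
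- **(R2)** $|D_u\cap D_v\cap J|\le C(q^2|J|+\ell)$.
- **(R3)** At most $C(q^3|I||J|+\ell)$ nodes of $F_i\cap I$ lie in some $F_j$ with $j\in(D_v\cap J)\setminus\{i\}$.
- **(R4)** If $v-u>3h$, then $u$ is an ancestor of $v$.

*Proof:* A sum $S$ of independent indicators with mean $\mu$ satisfies the Chernoff bounds
$$\Pr(S\le\mu/2)\le e^{-\mu/8},\qquad \Pr(S\ge6\mu+20\ell)\le n^{-13}.$$

In (R1), the means are at most $\Lambda q|I|+\ell+1$. In the two stated cases they are at least $q|I|\ge100\ell$. In (R2), the mean is at most $\Lambda^2q^2|J|+2\ell+2$.

For (R3), expose all families except $F_i$. They determine the set
$$B=I\cap\bigcup_{j\in(D_v\cap J)\setminus\{i\}}F_j.$$
Conditionally, $|F_i\cap B|$ is a sum of independent indicators with mean at most $\Lambda q|B|+\ell+1$. It is therefore $O(q|B|+\ell)$ except with probability $n^{-13}$. Whenever (R1) holds, $|B|=O(q^2|I||J|)$. A union bound over $O(n^6)$ choices gives (R1)–(R3).

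For (R4), expose the families after $u$ in order. Except with probability $n^{-12}$, the next $h$ nodes include $50\ell$ children of $u$.

Suppose $s$ descendants have been found, where $50\ell\le s\le1/q$. Each of the next $\lceil8/q\rceil$ nodes has a parent among them with probability at least $qs/2$. So at least $2s$ new descendants appear, except with probability $e^{-s/2}\le n^{-25}$. After at most $\log_2(1/q)$ such windows, whose total length is at most $h$, more than $1/q$ descendants are known.

Each node in $(u+2h,u+3h]$ is then both a child of a known descendant and a parent of $v$ with probability at least $q/2$, independently. None succeeds with probability at most $e^{-qh/2}\le n^{-50}$. A union bound over $u,v$ finishes the proof. ■

Until Theorem 1, fix a function $\omega=\omega(n)\to\infty$ and the following objects:

- a DAG satisfying (R1)–(R4), with $q\le\ell^{-4}$;
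- an ancestral set $W$ with $t=\max W\ge\omega\ell/q$;
- an admissible graph $M$ on $W$, with neighborhoods $N(v)$.

All asymptotic statements below are uniform in these objects.

The *depth* of a node $v\le t$ is $\operatorname{dep}(v)=t-v+1$. For an integer $r\le t$, let $T_r$ be the interval of nodes of depth at most $r$. By (R4), every node of depth greater than $3h+1$ is an ancestor of $t$. Hence
$$\text{every node of depth greater than }3h+1\text{ is in }W\text{ and is not a sink.} \tag{2}$$
In particular, $|W|=(1-o(1))t$.

The central observation is that nodes of small depth belong to few families. Their dependences with other nodes mostly cannot cancel, however deep those other nodes are.

*Proposition 4 (Neighborhoods Measure Depth):* There are constants $C_0$ and $0<\delta<1$ such that the following hold for $h\le r\le t$, $v\in W$, and $s=\min(\operatorname{dep}(v),r)$.

- **(a)** $|N(v)\cap T_r|=O(q^2r\max(s,h))$.
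- **(b)** If $C_0h\le s\le\delta/q^2$, then $|N(v)\cap T_r|\ge q^2sr/40$.
- **(c)** For $u\in W\setminus\{v\}$, $|N(u)\cap N(v)\cap T_r|=O(q^4r^3+\ell qr)$.

*Proof:* A family of $W$ that contains $v$ and meets $T_r$ has its index in $T_s$. By (R1), there are $O(q\max(s,h))$ such families, each with $O(qr)$ nodes in $T_r$. This proves (a).

For (b), put $J_1=T_{\lfloor s/2\rfloor}$ and $I=T_r\setminus J_1$, so that $|I|\ge r/2$. For large $C_0$, (R1) and (2) give at least $qs/5$ indices $i\in D_v\cap W\cap J_1$. Each has $|F_i\cap I|\ge q|I|/2$.

By (R3) with $J=T_s$, at most $C(q^3|I|s+\ell)$ nodes of $F_i\cap I$ lie in another family of $W$ containing $v$. These include $v$ itself if $v\in I$. For small $\delta$ and large $C_0$, this number is at most $q|I|/4$. So at least $qr/8$ nodes $x\in F_i\cap I$ have $m_W(v,x)=1$. They are neighbors of $v$, and they are different for different $i$. This proves (b).

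For (c), a common neighbor in $T_r$ lies in $F_i\cap F_j$ for some $i\in D_u\cap T_r$ and $j\in D_v\cap T_r$. By (R1) and (R2), the case $i=j$ gives $O((q^2r+\ell)qr)$ nodes. By (R1) and (R3), the case $i\ne j$ gives $O(qr(q^3r^2+\ell))$ nodes. Since $qr\ge1$, (c) follows. ■

By (b), a very deep node is adjacent to a constant fraction of the last $\delta/q^2$ nodes. The algorithm does not know which nodes those are. However, if many deep nodes imitate sinks, some pair of nodes is adjacent to a constant fraction of the imitators. By (c), deleting the common neighbors of a pair costs few shallow nodes.

### C. Markov Blanket Discovery by Peeling

Algorithm 1 removes one node at a time. Its parameters depend only on $n$:
$$w=\ln\ln n,\qquad \varepsilon=\frac1{w^3\ell},\qquad \theta=\frac{\varepsilon}{w},\qquad L=\lceil w\ell\rceil.$$
In step 4, $\operatorname{dens}(v)$ is the fraction of pairs in $N(v)\cap Z$ that are adjacent in $M$. It is zero if there are no pairs. Ties are broken arbitrarily.

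**Algorithm 1** PeelMB

```
1:  W ← V
2:  while |W| ≥ 2 do
3:      M ← graph on W joining u, v if they are dependent given W \ {u, v}
        {step 1: keep nodes with small neighborhoods}
4:      Y ← {v ∈ W : |N(v)| ≤ ε|W|}
        {step 2: remove imitators}
5:      repeat L times
6:          choose distinct x, y ∈ W maximizing |N(x) ∩ N(y) ∩ Y|
7:          Y ← Y \ (N(x) ∩ N(y))
        {step 3: find the shallow nodes}
8:      Z ← {v ∈ W : |N(v) ∩ Y| ≤ θ|Y|}
        {step 4: remove a sink}
9:      v ← a node of Z maximizing dens(v), or any node of W if Z is empty
10:     parents(v) ← N(v);  W ← W \ {v}
11: end while
12: give the last node no parents and return the DAG
```

*Proposition 5 (Identification of Shallow Nodes):* Let $z=\min(t,\theta/q^2)$. For large $n$, there are integers $z_-\le z_+\le t$, both $\Theta(z)$, such that
$$W\cap T_{z_-}\subseteq Z\subseteq T_{z_+}.$$

*Proof:* Put $r=\min(t,\varepsilon/q^2)$ and $E=q^4r^3+\ell qr$. Since $qt\ge\omega\ell$ and $\theta/q\ge\ell^3/w^4$, we have $h=o(z)$. Also $z\le r$ and
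$$\frac{LE}{r}\le L(\varepsilon^2+\ell q)=O\!\left(\frac1{w^5\ell}+\frac{w}{\ell^2}\right)=o(\theta). \tag{3}$$
Let $r_-=\lfloor c_1r\rfloor$ for a small constant $0<c_1\le1$, and let $r_+=\min(t,\lceil80\varepsilon/q^2\rceil)$. Both are $\Theta(r)$. Below, (a)–(c) refer to Proposition 4.

*Step 1.* If $v\in W\cap T_{r_-}$, then (a) applied to $T_t$ gives $|N(v)|=O(c_1\varepsilon t)$. For small $c_1$, this puts $v$ in $Y$.

If $r_+<\operatorname{dep}(v)\le\delta/q^2$, then $\operatorname{dep}(v)>80\varepsilon/q^2$. Now (b) applied to $T_t$ gives $|N(v)|\ge2\varepsilon t$, so $v\notin Y$. Thus every node of $Y\setminus T_{r_+}$ has depth greater than $\delta/q^2$.

*Step 2.* Let $f=|Y\setminus T_{r_+}|$ at the start of a round. Suppose $f>0$, and put $s=\lfloor\delta/q^2\rfloor\le t$. By (b) applied to $T_s$, each of these $f$ nodes has at least $\delta s/50$ neighbors in $T_s$. Averaging over pairs in $W\cap T_s$, some pair is adjacent to at least $\gamma f$ of them, where $\gamma=\delta^2/5000$.

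The round therefore deletes at least $\gamma f$ nodes. By (c), every round deletes only $O(E)$ nodes of $T_{r_+}$. So the new value of $f$ is at most $(1-\gamma)f+O(E)$. Since $n(1-\gamma)^L=o(1)$, after $L$ rounds
$$|Y\setminus T_{r_+}|=O(E),\qquad |(W\cap T_{r_-})\setminus Y|=O(LE). \tag{4}$$
By (2)–(4), $|Y|=\Theta(r)$.

*Step 3.* Let $z_-=\lfloor c_2z\rfloor$ and $z_+=\min(t,\lceil C_2\theta/q^2\rceil)$. If $v\in W\cap T_{z_-}$, then (a), (3), and (4) give
$$|N(v)\cap Y|\le O(q^2z_-r_+)+O(E)=O(c_2\theta r)+o(\theta r).$$
For a small constant $c_2$, this is at most $\theta|Y|$, so $v\in Z$.

If $\operatorname{dep}(v)>z_+$, then $t>C_2\theta/q^2$. Since $\varepsilon/\theta\to\infty$, also $r\ge C_2\theta/q^2$. Hence $s=\min(\operatorname{dep}(v),r_-)$ lies between $c_1C_2\theta/(2q^2)$ and $\delta/q^2$. By (b) applied to $T_{r_-}$, together with (3) and (4),
$$|N(v)\cap Y|\ge c_1C_2\theta r_-/80-o(\theta r).$$
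For a large constant $C_2$, this exceeds $\theta|Y|$, so $v\notin Z$. ■

Inside $Z$, few pairs can cancel. The neighborhood of a sink there is close to one clique, while that of any other node contains several almost unconnected families.

*Proposition 6 (Identification of a Sink):* For large $n$, step 4 selects a sink $v$ of $W$, and $N(v)$ is its parent set.

*Proof:* A family of $W$ that meets $T_{z_+}$ has its index in $T_{z_+}$. Put $b=C(q^3z_+^2+\ell)$. Since $q^2z\le\theta$ and $h=o(z)$, we have $b=o(qz)$. Property (R3) gives the following fact.

(∗) For any $x$ and $i$, at most $b$ nodes of $F_i\cap Z$ lie in a family of $W$ that contains $x$ and is not $F_i$.

Call $i\in W$ *high* if its depth is at most $z_-/2$. By (2) and Proposition 5, the interval $T_{z_-}\setminus T_{\lfloor z_-/2\rfloor}$ lies in $Z$. So (R1) gives
$$|F_i\cap Z|\ge qz_-/4\quad\text{for every high }i. \tag{5}$$

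First, let $v$ be a sink. By (2), it is high and belongs to $Z$. The only family of $W$ containing it is $F_v$, so admissibility gives $N(v)=F_v\setminus\{v\}$. By (∗), each $x\in N(v)\cap Z$ has $m_W(x,y)=1$ for all but $b$ of the other nodes $y\in N(v)\cap Z$. With (5), this gives $\operatorname{dens}(v)=1-o(1)$.

Second, let $v\in Z$ not be a sink, and put $k=|D_v\cap W|\ge2$. By (R1),
$$k=O(qz),\qquad |N(v)\cap Z|=O(kqz).$$
Let $k'$ be the number of high nodes in $D_v\cap W$. If $v$ is high, then $k'=k$. Otherwise, (R1) and (2) give $k'=\Omega(qz)$. In both cases, $k'\ge2$ and $k'=\Omega(k)$.

For each of these $k'$ nodes $i$, define
$$P_i=\{x\in(F_i\cap Z)\setminus\{v\}:m_W(v,x)=1\}.$$
The sets $P_i$ are disjoint subsets of $N(v)\cap Z$. By (∗) and (5), each has size $\Omega(qz)$.

If $x\in P_j$ and $j\ne i$, then $x\notin F_i$. By (∗), $x$ then has at most $b$ neighbors in $P_i$. So $N(v)\cap Z$ contains $\binom{k'}2\Omega(q^2z^2)=\Omega(k^2q^2z^2)$ nonadjacent pairs, and $\operatorname{dens}(v)\le1-\Omega(1)$.

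The set $W$ has a sink, so the maximizer is a sink. ■

*Theorem 1 (Soundness and Completeness of PeelMB):* Fix $\Lambda\ge1$ and $\omega(n)\to\infty$. Let $G$ be a $(q,\Lambda)$-random DAG with $1/n\le q\le(\ln n)^{-4}$, and put $t_0=\omega\ln n/q$. For large $n$, with probability at least $1-1/n$, the graph $G$ has the following property.

For **every** BN on $G$ that satisfies the interaction condition, PeelMB with correct ITs returns exactly the parents, children, and spouses of every node $v\ge t_0$. The same holds if line 3 is replaced by any procedure that returns an admissible graph whenever $W$ is ancestral.

*Proof:* Assume (R1)–(R4), which concern only $G$. The initial set $W=V$ is ancestral. While $W$ is ancestral and $\max W\ge t_0$, Propositions 2 and 6 show that the algorithm removes a sink and records its true parents. The remaining set is again ancestral.

This continues until all nodes $v\ge t_0$ have been removed, so their parent sets are correct. Every parent set recorded up to then is correct, and no later one contains such a node. Their children and spouses are therefore correct as well. ■

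If $qn/\ln n\to\infty$, then $\omega$ can be chosen so that $t_0=o(n)$. This gives the result stated in the introduction.

The last sentence of the theorem allows arbitrary test errors on all pairs with $m_W\ge2$. For $q\gg n^{-1/2}$, these are almost all pairs of the full network.

### D. Computational Complexity

Line 3 uses $\binom{|W|}2$ ITs, so the total is $\binom{n+1}3\le n^3/6$. Each round of step 2 takes $O(n^3)$ time, as does step 4. The time outside the ITs is therefore $O(n^4\ln n\ln\ln n)$. These bounds do not depend on the degree, since no search over conditioning sets takes place.

### E. Assumption Violation

Neither the interaction condition nor an upper limit on the density can simply be dropped.

*1) Case 1 (No Interaction):* It is not enough that every mechanism be positive and depend on every parent. Give each node one $\pm1$ coordinate for each incident edge. Let the two coordinates of an edge be uniform with correlation $1/2$, independently across edges. Every mechanism then depends on every parent, but the distribution is determined by the skeleton alone. An ER DAG and its reversal are equally likely, so the two cannot be told apart.

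*2) Case 2 (Dense Graphs):* In dense graphs, the adversary can make one typical graph imitate another.

*Theorem 2 (Failure Above Density One Half):* For each fixed $q\in(1/2,1)$ there is $c>0$ with the following property. Consider any rule that maps distributions to DAGs. With probability at least $1/2-o(1)$, an ER DAG carries a linear Gaussian network on which the rule gets at least $cn$ parent sets wrong.

*Proof:* We couple two ER DAGs $G$ and $H$ so that they carry the same distribution.

First, we construct a coupling of subsets. Let $k$ be even. Let $S\subseteq\{1,\dots,k\}$ contain each element independently with probability $q$, and put $\pi_s=\Pr(|S|=s)$. For $1\le s\le k/2$, with $a=k+1-2s$ and $\rho=q/(1-q)>1$,
$$\pi_s/\pi_{k+1-s}=(1+a/s)\rho^{-a}.$$
By Bernoulli's inequality, this is at most one when $s\ge1/(\rho-1)$. For the finitely many smaller $s$, it is at most one when $k$ is large. Fix such a $k$, and define $S'$ as follows, where $1\le s\le k/2$.

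- If $S$ is empty, let $S'$ be empty.
- If $|S|=s$, let $S'$ be a uniform set of size $k+1-s$.
- If $|S|=k+1-s$, let $S'$ be a uniform set of size $s$ with probability $\pi_s/\pi_{k+1-s}$, and let $S'=S$ otherwise.

Then $S'$ has the same law as $S$. Either both sets are empty or $|S|+|S'|\ge k+1$.

Second, choose $Q\in SO(k)$ with all minors nonzero. Such a matrix exists because $SO(k)$ is a connected analytic manifold and each minor is nonzero at some signed permutation matrix in it. The vectors $x$ supported in $S$, with $Qx$ supported in $S'$, form a space of dimension $\max(0,|S|+|S'|-k)$. If this is positive, deleting any element of $S$ or $S'$ lowers it. Hence
$$|S|+|S'|\ge k+1\ \Longrightarrow\ \text{some }x\text{ has }\operatorname{supp}x=S,\ \operatorname{supp}Qx=S'. \tag{6}$$

Third, divide the nodes of $G$ into consecutive blocks of size $k$, ignoring a remainder. Call a block *complete* if all of its internal edges are present. Obtain $H$ by making two changes in each complete block.

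- Reverse its order and its internal edges.
- For each earlier node, independently replace its set $S$ of children in the block by $S'$.

Given the edges inside blocks, the other edges of $H$ are still independent with probability $q$. The pattern of edges inside blocks, read in the new order, is unchanged. The names are still uniformly random. Thus $H$ is an ER DAG.

Finally, we construct matrices $A$ for $G$ and $A'$ for $H$. They agree on rows outside complete blocks. In the rows of a complete block, give each column the values $x$ in $A$ and $Qx$ in $A'$, using (6), or zero if both supports are empty. This is also possible for the column of the $j$th node of the block, whose required supports are $\{j,\dots,k\}$ and $\{1,\dots,j\}$. Since $Q$ is orthogonal, $A^\top A=A'^\top A'$, so the two networks have the same distribution.

With probability $1-o(1)$, at least $2cn$ nodes lie in complete blocks, where $c=q^{k(k-1)/2}/4$. Each has different parents in $G$ and $H$. The rule therefore makes at least $cn$ errors on one of the two graphs, and these graphs have the same law. ■

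## V. Finite-Sample Performance

### A. Linear Gaussian Networks

Near-cancellations usually force a strong faithfulness assumption. Here they occur only on pairs whose test results are irrelevant.

*Theorem 3 (Recovery From Samples):* Let $G$ have the property in Theorem 1. Consider any linear Gaussian network on $G$ such that, for known $\alpha$ and $\kappa$:

- every variable has variance at most one;
- every nonzero entry of $A$ has absolute value at least $\alpha$;
- every row and column of $A$ has absolute sum at most $\kappa$.

From $O(\kappa^8\alpha^{-4}\ln n)$ independent samples, a polynomial-time algorithm finds the parents, children, and spouses of every node $v\ge t_0$, with probability at least $1-1/n$.

*Proof:* Put $\eta=\alpha^2/(5\kappa^4)$. The assumptions imply $\kappa\ge\max(1,\alpha)$, so $\eta<1$. By Bernstein's inequality and a union bound, $O(\eta^{-2}\ln n)$ samples make every entry of the sample covariance $\hat\Sigma$ accurate to $\eta$, with probability at least $1-1/n$. Assume this event.

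Let $W$ be ancestral, and write $\Sigma_W$ for the covariance of $X_W$. By (1), each column $k_v$ of $K_W$ has $\|k_v\|_1\le\kappa^2$. As in [24], solve the linear program
$$\hat k_v\in\arg\min\{\|k\|_1:\ \|\hat\Sigma_Wk-e_v\|_\infty\le\kappa^2\eta\}.$$
The vector $k_v$ is feasible, so $\|\hat k_v\|_1\le\kappa^2$. It follows that $\|\Sigma_W\hat k_v-e_v\|_\infty\le2\kappa^2\eta$. Multiplying by $K_W$ gives
$$\|\hat k_v-k_v\|_\infty\le2\kappa^4\eta<\alpha^2/2.$$

By (1), $(K_W)_{uv}=0$ if $m_W(u,v)=0$, and $|(K_W)_{uv}|\ge\alpha^2$ if $m_W(u,v)=1$. Join $u$ and $v$ when both estimates of this entry exceed $\alpha^2/2$ in absolute value. The resulting graph is admissible for all ancestral $W$ simultaneously. On other sets, use the empty graph if a program is infeasible. Theorem 1 now applies. ■

For example, suppose the maximum degree is $d$, the noise standard deviations are $1/2$, and the weights are $\pm1/(2d)$. Then we can take $\kappa=3$ and $\alpha=1/d$. So $O(d^4\ln n)$ samples suffice for every choice of signs, whatever cancellations they create.

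### B. Performance Discussion

The guarantees are asymptotic. We have not optimized the constants or run experiments. The theorems say nothing about the first $t_0$ nodes, and so they do not cover graphs of bounded average degree.

Unlike STMB, PeelMB uses tests that do not involve the target, and its conditioning sets are large. Outside the setting of Theorem 3, our guarantee assumes correct tests on the pairs with $m_W\le1$ and gives no sample bound.

## VI. Conclusion

We have shown that randomness in the graph can replace genericity of the parameters. For random DAGs with $(\ln n)/n\ll q\le(\ln n)^{-4}$, almost all MBs and their edge directions can be recovered with polynomially many tests. This holds for all positive mechanisms that satisfy the interaction condition, however they cancel.

It remains open where identifiability ends between $q=(\ln n)^{-4}$ and $q=1/2$. It is also open whether comparable guarantees hold with hidden variables, or with few samples for discrete mechanisms.
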